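\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}

\title{Invariance Certificates for Markov Chains\\
by Least Squares on a Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Janak and
A\c{c}\i{}kme\c{s}e that characterizes containment, and hence invariance
under a Markov chain, for polytopes of probability distributions. Each row
of the certificate is obtained by minimizing a sum of squares over a cube,
whose size is fixed by choosing one vector from each of finitely many sign
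patterns. The proof uses no duality or separation theorem, no closedness of
cones, and no induction. It also removes the assumption that the polytope is
nonempty. We then prove finite termination of the maximal invariant set
algorithm directly, and work through a three-state example.
\end{abstract}

\section{Introduction}

\subsection{Background}

A linear system stays safe forever if it starts in a positively invariant
subset of its safe region. For a polyhedron, invariance can be certified by
a nonnegative matrix of multipliers \cite{bitsoris}\cite{hennet}, and the
largest invariant subset can be sought by adding constraints one time step
at a time \cite{gilbert}. Certificates of this kind are also used for the
distribution of a Markov chain or decision process \cite{adh}\cite{akshay}.
The main theorem of Janak and A\c{c}\i{}kme\c{s}e \cite[Thm.~III.4]{ja},
together with its invariance form \cite[Thm.~III.5]{ja}, gives an exact
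certificate on the probability simplex. Their proof derives an extended
Farkas lemma from strong linear programming duality, applies it to four
blocks of constraints, and eliminates three blocks of multipliers.

The difficulty in that proof lies in the duality theorem. In fact their
result is itself a form of Farkas' lemma (Remark~\ref{rem:farkas}), so a new
proof should be measured against the simplest proofs of that lemma. Those
known to us are of two kinds.

Algebraic proofs pass to smaller systems. The shortest we know is Bartl's
\cite{bartl}, recently formalized in \cite{dvorak}. It inducts on the number
of inequalities and distinguishes whether the last one is redundant. If it
is not, the proof projects the system, obtains multipliers for the
projection, converts them back, and checks the sign of the new multiplier.
The proof of Conforti, Di Summa and Zambelli, presented in
\cite[Sec.~10]{stengel}, instead reduces minimally infeasible systems of
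inequalities to systems of equations.

Least-squares proofs, which are the closest to ours, minimize a residual
over all nonnegative multipliers and read off the first-order conditions.
Their domain is unbounded, and most of their work goes into showing that a
minimizer exists. Dax \cite{dax97} does this with an active set method.
Kager \cite{kager} first proves that finitely generated cones are closed,
using representations of minimal support and a convergent subsequence.
Existence is likewise a separate theorem for the one-sided residual that we
use \cite{chp}.

In this paper we keep the first-order computation of the least-squares
proofs and remove their existence argument, by minimizing over a cube. The
only added step is to choose a constant larger than finitely many numbers.
The resulting proof works with the given system throughout, and has none of
the recursion, projection or conversion of multipliers found in the
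algebraic proofs. It does use the compactness of a real cube, whereas
Bartl's argument is valid over any ordered field.

\subsection{Notation}

Inequalities between vectors or matrices hold entry by entry. We write
$\one$ for the all-ones column, $e_j$ for the $j$th coordinate vector, and
$\|\cdot\|$ for the Euclidean norm. The vector $[u]_+$ has entries
$\max(u_i,0)$. The \textit{support} of a vector is the set of indices of its
nonzero entries. We put $\Delta=\{x\in\mathbb{R}^n \mid x\ge0,\ \one^Tx=1\}$
and $\Pol(G,g)=\{x\in\mathbb{R}^n \mid Gx\le g\}$. A square matrix $M\ge0$
is \textit{Markov} if $\one^TM=\one^T$, in which case
$M\Delta\subseteq\Delta$.

\section{Problem Formulation}

Let a distribution evolve by $x^+=Mx$, where $M$ is Markov, and let the safe
set be $\X=\Delta\cap\Pol(G,g)$. A set $\mathcal{Y}$ is \textit{positively
invariant} if $M\mathcal{Y}\subseteq\mathcal{Y}$. As noted in \cite{ja}, the
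constraint $Gx\le g$ takes the homogeneous form $Ax\le0$ on $\Delta$, where
\begin{equation}\label{eq:A}
A=G-g\one^T.
\end{equation}
The initial distributions that are safe up to time $t$ form the set
\begin{equation}
\Oo_t=\{x\in\Delta \mid AM^kx\le0,\ k=0,\dots,t\}.
\end{equation}
Since $M\Oo_{t+1}\subseteq\Oo_t$, the intersection
$\Oo_\infty=\bigcap_t\Oo_t$ is positively invariant. It contains every
positively invariant subset of $\X$, and is called the \textit{maximal
invariant set}.

Deciding whether $\X$ is invariant, or whether $\Oo_t=\Oo_{t+1}$, amounts to
deciding whether a polytope in $\Delta$ lies in a given polyhedron. The
problem is to show that every such containment has a linear certificate.

\section{Invariance Certificates}

We first construct the certificate for one inequality, and then apply the
construction row by row to Markov chains.

\subsection{Certificate for a Single Inequality}

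Two facts from calculus are used: a continuous function on a closed cube
attains its minimum, and $s\mapsto\frac12[s]_+^2$ has the continuous
derivative $[s]_+$.

\begin{lemma}[Farkas' Lemma, Inequality Form]\label{lem:main}
Let $A\in\mathbb{R}^{m\times n}$ and $b\in\mathbb{R}^n$ be arbitrary. Then
$b^Tx\le0$ for all $x\ge0$ with $Ax\le0$ iff $b\le A^Ty$ for some $y\ge0$.
\end{lemma}

\begin{proof}
(Sufficiency) If $x\ge0$ and $Ax\le0$, then $b^Tx\le y^TAx\le0$.

(Necessity) The \textit{pattern} of a vector $x\ge0$ is the list of signs
($+$, $0$ or $-$) of the entries of $x$ and of $Ax$. Form a finite set $\Z$
by picking one nonnegative vector for each pattern that occurs. By
hypothesis $b^Tz\le0$ for those $z\in\Z$ with $[Az]_+=0$, so a large enough
$K>0$ satisfies
\begin{equation}\label{eq:K}
b^Tz\le K\,\one^T[Az]_+\quad\text{for all }z\in\Z.
\end{equation}

Let $y$ minimize $\varphi(y)=\frac12\|[b-A^Ty]_+\|^2$ over $[0,K]^m$. Put
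$r=[b-A^Ty]_+$, and let $z\in\Z$ have the pattern of $r$. The gradient
$\nabla\varphi(y)=-Ar$ has the signs of $-Az$, so minimality forces $y_i=K$
where $(Az)_i>0$, and $y_i=0$ where $(Az)_i<0$. Since $r$ agrees with
$b-A^Ty$ on the support of $z$,
\begin{equation}\label{eq:key}
r^Tz=b^Tz-y^TAz=b^Tz-K\,\one^T[Az]_+\le0.
\end{equation}
But $r$ and $z$ are nonnegative and have the same support. Hence $r=0$,
that is, $b\le A^Ty$.
\end{proof}

Inequalities like \eqref{eq:K}, imposed on \textit{all} vectors, are known
to characterize the existence of bounded multipliers
\cite{dax90}\cite[Thm.~1.3]{ptz}. To obtain such a uniform inequality from
the hypothesis of the lemma, one would need an error bound of Hoffman's type
\cite{hoffman}. The point of the proof above is that optimality on a cube
involves only the signs of the gradient. The residual can therefore be
tested against any vector with its pattern, and \eqref{eq:K} is needed only
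on a finite set, where it is trivial. We have not seen this step elsewhere.

\subsection{Certificates for Markov Chains}

The next result is \cite[Thm.~III.4]{ja}, without its hypothesis that
$\Delta\cap\Pol(G,g)$ be nonempty.

\begin{theorem}\label{thm:contain}
The containment $\Delta\cap\Pol(G,g)\subseteq\Pol(H,h)$ holds iff some
matrix $Y\ge0$ satisfies $H-h\one^T\le Y(G-g\one^T)$.
\end{theorem}

\begin{proof}
Let $A=G-g\one^T$ and $B=H-h\one^T$. The containment says that
$Ax\le0\Rightarrow Bx\le0$ for all $x\in\Delta$, or equivalently, by
scaling, for all $x\ge0$. By Lemma~\ref{lem:main}, this holds iff each row
$b_i^T$ of $B$ satisfies $b_i^T\le y_i^TA$ for some vector $y_i\ge0$. Take
the $y_i^T$ as the rows of $Y$.
\end{proof}

The invariance criterion is a special case.

\begin{theorem}\label{thm:inv}
Let $M$ be Markov. Then $\Delta\cap\Pol(G,g)$ is positively invariant for
$x^+=Mx$ iff some matrix $Y\ge0$ satisfies
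$Y(G-g\one^T)\ge(G-g\one^T)M$.
\end{theorem}

\begin{proof}
Since $M\Delta\subseteq\Delta$, invariance means that
$\Delta\cap\Pol(G,g)\subseteq\Pol(AM,0)$, with $A$ as in \eqref{eq:A}. Apply
Theorem~\ref{thm:contain} with $H=AM$ and $h=0$.
\end{proof}

In \cite[Thm.~III.5]{ja} the criterion is that the set is empty or $Y$
exists. The empty set is invariant, so Theorem~\ref{thm:inv} implies that
statement and shows that $Y$ exists in the empty case too.

\begin{remark}\label{rem:farkas}
Lemma~\ref{lem:main} follows in turn from \cite[Thm.~III.4]{ja}. Take
$G=[A\ \ 0]$, $H=[b^T\ \ 0]$, $g=0$ and $h=0$, where the added zero column
makes the polytope nonempty. Applying the lemma to the matrix $[A\ \ {-A}]$
and the row $[b^T\ \ {-b^T}]$ gives the classical Farkas lemma: if
$Au\le0\Rightarrow b^Tu\le0$ on $\mathbb{R}^n$, then $b=A^Ty$ for some
$y\ge0$. Every proof of the containment theorem is thus also a proof of
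Farkas' lemma.
\end{remark}

Let $A_t$ be the matrix obtained by stacking $A,AM,\dots,AM^t$, so that
$\Oo_t=\Delta\cap\Pol(A_t,0)$. Because $AM^k=GM^k-g\one^T$, the procedure of
\cite[Alg.~2]{ja}, which specializes that of \cite{gilbert}, can be written
as Algorithm~\ref{alg}.

\begin{algorithm}
\caption{Computation of $\Oo_\infty$ \cite{ja}}\label{alg}
\begin{algorithmic}
\If{$\X=\emptyset$}
  \State \Return $\emptyset$
\EndIf
\State $t\gets0$
\While{no $Y\ge0$ satisfies $YA_t\ge AM^{t+1}$}
  \State $t\gets t+1$
\EndWhile
\State \Return $\Oo_t$
\end{algorithmic}
\end{algorithm}

By Theorem~\ref{thm:contain}, the loop stops at the first $t$ with
$\Oo_t=\Oo_{t+1}$, even if this set is empty. At that point
$M\Oo_t=M\Oo_{t+1}\subseteq\Oo_t$. So $\Oo_t$ is an invariant subset of $\X$
containing $\Oo_\infty$, and the output is correct.

For termination, suppose that $M$ is \textit{ergodic}, meaning irreducible
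and aperiodic, and that $Mv=v\in\Delta$. As in \cite{ja}, we use the
standard fact that $M^k\to v\one^T$, and we recall Doeblin's argument for
it. Some power $M^l$ has all entries at least some $\delta>0$
\cite[Prop.~1.7]{lp}. If $\one^Tw=0$, then
\[
\|M^lw\|_1=\|(M^l-\delta\one\one^T)w\|_1\le(1-n\delta)\|w\|_1.
\]
Moreover $M$ preserves $\one^Tw$ and does not increase $\|w\|_1$. Taking
$w=e_j-v$ gives $M^ke_j\to v$ for each $j$.

\begin{proposition}[{\cite[Prop.~III.6]{ja}}]
If $M$ is an ergodic Markov matrix and some $v\in\Delta$ satisfies $Mv=v$
and $Gv<g$, then Algorithm~\ref{alg} terminates.
\end{proposition}

\begin{proof}
We have $AM^{t+1}\to Av\one^T=(Gv-g)\one^T<0$. Hence $Y=0$ satisfies
$YA_t\ge AM^{t+1}$ for all large $t$.
\end{proof}

The mechanism here, convergence to a strictly safe point, is that of
\cite{gilbert}\cite{ja}. Exhibiting the certificate $Y=0$ shows that
termination does not depend on any form of Farkas' lemma.

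\section{Example}

The three-state chain of \cite{ja} has $G=I$,
$g=[0.6\ \ 0.5\ \ 0.5]^T$, and
\[
M=\begin{bmatrix}0.8&0.2&0\\0.2&0.2&0.9\\0&0.6&0.1\end{bmatrix}.
\]
At $t=0$, consider the second row of $AM$, which is
$b^T=[-0.3\ \ {-0.3}\ \ 0.4]$. The point $y=[0\ \ 0\ \ 2/3]^T$ gives
\[
r=\tfrac1{30}[1\ \ 1\ \ 2]^T,\qquad
Ar=-\tfrac1{30}[1.4\ \ 1\ \ 0]^T,
\]
so it minimizes the convex function $\varphi$ on $[0,K]^3$ for every
$K\ge2/3$. The residual is nonzero, and there is no certificate. Indeed, $r$
normalizes to the safe distribution $[0.25\ \ 0.25\ \ 0.5]^T$, whose
successor $[0.25\ \ 0.55\ \ 0.2]^T$ is unsafe.

At $t=1$ we find
\begin{align*}
AM^2&=\begin{bmatrix}0.08&-0.40&-0.42\\-0.30&0.12&-0.23\\
-0.38&-0.32&0.05\end{bmatrix}\\
&\le\mathrm{diag}(0.2,\,0.24,\,0.1)\,A.
\end{align*}
The loop therefore stops and $\Oo_\infty=\Oo_1$, in agreement with
\cite{ja}.

\section{Conclusion}

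We have proved the containment and invariance theorems of \cite{ja} from
elementary calculus, with no nonemptiness assumption. One representative of
each sign pattern fixes the size of a cube, and the single computation
\eqref{eq:key} shows that least squares on that cube leaves no residual. For
an ergodic chain with a strictly safe stationary distribution, the maximal
invariant set algorithm terminates because the zero matrix eventually
passes its stopping test.

\end{document}
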